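\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}\newcommand{\one}{\mathbf 1}
\newcommand{\Err}{\mathrm{Err}}\newcommand{\VC}{\mathrm{VC}}
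\newcommand{\wtO}{\widetilde O}\newcommand{\eps}{\varepsilon}
\newcommand{\nmg}{n_{\mathrm{mg}}}
\newcommand{\dD}{d_{\Delta}}\newcommand{\dN}{d_{\mathrm N}}
\newcommand{\dDS}{d_{\mathrm{DS}}}\newcommand{\dF}{d_{\mathrm F}}

\title{\bf Multi-Group Learnability for Every Bounded Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-group learner outputs one predictor that nearly matches the best
hypothesis on each of many overlapping groups.  Known agnostic guarantees
assume that the groups have finite VC dimension, which is not necessary.  We
determine when multi-group learning is possible, for every bounded loss and
every space of predictions.  It is possible if and only if, for each $k$,
decision lists of $k$ group--hypothesis pairs are agnostically learnable in
the ordinary sense, and both reductions have polynomial sample overhead.  For
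a family of losses that includes all metrics, the squared loss, and the Brier
score, the condition becomes explicit: the hypotheses must be learnable on one
group at a time, and the groups must have bounded VC dimension wherever two
hypotheses differ noticeably.  We then find the sample complexity of every
pair of classes, up to logarithmic factors, in two central cases.  For
classification with an arbitrary, possibly infinite, label set, it is
$\widetilde\Theta((\dD+\dN)/\eps^2+\dDS/\eps)$.  Here $\dD$ is the largest VC
dimension of the groups on the set where two hypotheses disagree, and $\dN$
and $\dDS$ are the largest Natarajan and DS dimensions of the hypotheses on
one group.  For regression with the absolute loss, we prove a scale-sensitive
analogue.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that one model serves many hospitals, assigning diagnosis codes or
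estimating lengths of stay.  A hospital, a network of hospitals, or a category
of patients has grounds to object if some available alternative would have
served it noticeably better.  These constituencies overlap, their number is
enormous, and each may point to a different alternative.  We would like to
know when a finite sample is enough to answer all such objections at once.

Multi-group learning \citep{rothblum,tosh} formalizes this goal.  Fix a class
$\cG$ of subsets of an input space $\cX$, a class $\cH$ of maps from $\cX$ to
a prediction space $\cA$, and a loss $\ell:\cA\times\cY\to[0,1]$.  From
independent examples $(X,Y)$, the learner must find a possibly randomized
predictor $Q$ with
\begin{equation}
  \label{eq:goal}
  \Err(Q):=\sup_{g\in\cG,\,h\in\cH}
  \E\bigl[\one\{X\in g\}\bigl(\ell(Q(X),Y)-\ell(h(X),Y)\bigr)\bigr]\le\eps .
\end{equation}

With a single group, learnability is well understood.  It is governed by the
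VC dimension for two labels, by the DS dimension for arbitrary label sets
\citep{daniely,brukhim}, and by the fat-shattering dimension for regression
\citep{alon,bartlett}.  With many groups, the agnostic guarantees we know of
all require $\cG$ to have finite VC dimension.  For binary classes of VC
dimensions $d_G$ and $d_H$, \citet{okoroafor} gives an oracle-efficient learner
with $\wtO((d_G+d_H)/\eps^2)$ samples, and a matching lower bound for classes
that satisfy certain closure conditions.

These results do not describe which problems are learnable.  Let $\cG$ contain
every union of hospitals, out of infinitely many, and let each hypothesis
replace a default label by some other label at one hospital.  Then
$d_G=\infty$, yet we will see that $\wtO(1/\eps^2)$ samples suffice.  Moreover,
for general losses even a single group may be learnable only by methods other
than empirical risk minimization (ERM) \citep{daniely}.  We therefore ask:
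\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item \emph{For which groups, hypotheses, and losses is multi-group learning
  possible?}
\item \emph{How many samples does a given pair of classes need, when the labels
  are numerous or real-valued?}
\end{enumerate}
We answer the first question for every bounded loss.  We answer the second, up
to logarithmic factors, for the zero-one loss on any label set and for the
absolute loss.

\subsection{Main results}
\label{sec:results}

Let $\nmg(\eps,\delta)$ be the number of samples needed to
achieve~\eqref{eq:goal} with probability $1-\delta$ under every distribution.
A \emph{decision list of length $k$} is a sequence of pairs
$(g_1,h_1),\dots,(g_k,h_k)$.  At $x$ it predicts $h_j(x)$ for the first $j$
with $x\in g_j$, and it is charged loss $1$ if there is no such $j$.  Let
$m_k(\eps)$ be the number of samples that an ordinary, possibly improper,
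agnostic learner needs for expected excess risk $\eps$ against these lists.

Measure the distance between predictions by
$\rho(a,a')=\sup_y|\ell(a,y)-\ell(a',y)|$.  The \emph{disagreement dimension}
at scale $\gamma$ is
\[
  \dD(\gamma)=\sup_{h,h'\in\cH}\
  \VC\bigl(\cG\text{ restricted to }\{x:\rho(h(x),h'(x))\ge\gamma\}\bigr).
\]
A loss is \emph{separating} if, roughly, no prediction is as good as the better
of two distant predictions chosen in hindsight
(Definition~\ref{def:separating}).  Bounded metrics, their powers, and the
Brier score are separating.  The notation $\wtO$ hides factors polylogarithmic
in its argument, $1/\eps$, and $1/\delta$.

\begin{theorem}[Learnability]
\label{thm:main}
Let $\cG$, $\cH$, and $\ell:\cA\times\cY\to[0,1]$ be arbitrary.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{Every loss.}  The pair $(\cG,\cH)$ is multi-group learnable if and
  only if, for every $k$, its decision lists of length $k$ are agnostically
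  learnable.  Quantitatively,
  \[
    \nmg(\eps,\delta)\le\wtO\Bigl(\frac{m_{\lceil6/\eps\rceil}(\eps/6)}{\eps^4}\Bigr),
    \qquad
    m_k(\eps)\le\wtO\Bigl(\frac{k}{\eps^6}\,
      \nmg\Bigl(\frac\eps{6k},\frac\eps{6k}\Bigr)\Bigr).
  \]
\item \emph{Separating losses.}  If $\ell$ is separating, then $(\cG,\cH)$ is
  multi-group learnable if and only if $\cH$ is learnable on one group at a
  time (Definition~\ref{def:learnable}) and $\dD(\gamma)<\infty$ for all
  $\gamma>0$.  These two conditions are sufficient for every loss.
\end{enumerate}
\end{theorem}

The theorem assumes no uniform convergence, convexity, or compactness.  In
part~(a), no single value of $k$ works for all losses (Remark~\ref{rem:k}).
One consequence is that a learner for the groups can always be upgraded to a
learner for their intersections.

\begin{corollary}[Intersections]
\label{cor:intersect}
Let $\cG^{(r)}$ consist of the intersections of a group with at most $r-1$
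further groups or complements of groups.  For every bounded loss and every $r$,
if $(\cG,\cH)$ is multi-group learnable, then so is $(\cG^{(r)},\cH)$.
\end{corollary}

Our other results remove the polynomial slack.  For the zero-one loss, write
$\dD=\dD(1)$, and let $\dN$ and $\dDS$ be the suprema over $g\in\cG$ of the
Natarajan and DS dimensions of $\cH$ restricted to $g$.  If $\dN=0$, any
hypothesis has $\Err=0$, so we assume $\dN\ge1$.

\begin{theorem}[Classification with any label set]
\label{thm:multi}
There is an absolute constant $c>0$ such that, for the zero-one loss on any
label set, all classes $\cG$ and $\cH$, all $\eps\le c$, and all
$\delta\le1/16$,
\[
  c\Bigl(\frac{\dD+\dN}{\eps^2}+\frac{\dDS}{\eps}\Bigr)
  \le\nmg(\eps,\delta)
  \le\wtO\Bigl(\frac{\dD+\dN}{\eps^2}+\frac{\dDS}{\eps}\Bigr).
\]
\end{theorem}

The hardest single group already needs about $\dN/\eps^2+\dDS/\eps$ samples
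\citep{cohen,pabbaraju}.  Serving all groups at once thus adds the one term
$\dD/\eps^2$.  Neither the number of labels nor the VC dimension of $\cG$
appears, even in the logarithms.  In the hospital example, $\dD\le2$ and
$\dN=\dDS=1$.

For regression, let $\dF(\gamma)$ be the supremum over $g\in\cG$ of the
fat-shattering dimension of $\cH$ restricted to $g$, and let
\[
  V(\eps)=\sup_{\eps\le\gamma\le1}\gamma^2\bigl(\dD(\gamma)+\dF(\gamma)\bigr).
\]

\begin{theorem}[Regression]
\label{thm:reg}
There is an absolute constant $c>0$ such that, for $\cA=\cY=[0,1]$ and
$\ell(a,y)=|a-y|$, all classes $\cG$ and $\cH$, all $\eps\le c$, and all
$\delta\le1/16$,
\[
  \widetilde\Omega\Bigl(\frac{V(256\eps)}{\eps^2}\Bigr)
  \le\nmg(\eps,\delta)
  \le\wtO\Bigl(1+\frac{V(c\eps/\log^2(2/\eps))}{\eps^2}\Bigr).
\]
\end{theorem}

These two bounds agree up to logarithmic factors in the sample size and in the
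accuracy.  All our results are statistical, and we make no claim of
computational or oracle efficiency.

\subsection{Related work}
\label{sec:related}

\paragraph{Multi-group learning.}
\citet{rothblum} introduced the batch problem, following the online formulation
of \citet{blum}.  They characterize the losses for which a suitable predictor
exists, whereas we ask for which classes it can be learned.  \citet{tosh} give
two algorithms that we use as components.  The first grows a decision list by
prepending violated pairs, as does the algorithm of \citet{globus}.  The second
aggregates hypotheses as sleeping experts.  If $\cG$ has finite VC dimension,
one can cover $\cG$, train one predictor for each member of the cover, and
apply the second algorithm.  Our upper bounds concern the general case, in
which $\cG$ has no small cover.  \citet{okoroafor} obtains oracle efficiency,
deterministic predictors on ordered domains, and an additive dependence on
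$\log(1/\delta)$ for binary VC classes; we do not recover these properties.
\citet{sun} obtain fast rates under a Bernstein condition.  In the
group-realizable setting, \citet{ardeshir} measure $\cH$ by its dimension on
individual groups, as we do, and \citet{bergam} prove bounds with no explicit
dependence on the complexity of $\cG$.

\paragraph{Multiclass learning and regression.}
\citet{brukhim} showed that the DS dimension characterizes multiclass
learnability.  \citet{cohen} showed that the Natarajan dimension controls the
leading term of the agnostic rate, and \citet{pabbaraju} obtained the linear
dependence on the DS dimension.  Lemma~\ref{lem:candidates} follows the
three-stage construction of \citet{cohen}, with attention to very small failure
probabilities.  For regression we use the entropy bound of \citet{mendelson}
and a counting argument of \citet{alon}.

\paragraph{Other tools.}
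The passage from a learner to a compression scheme by the minimax theorem is
from \citet{moran} and \citet{david}.  Our aggregation is the Prod algorithm
\citep{cesa} in its sleeping form \citep{gaillard}.  The idea of favoring one
benchmark at the expense of the others appears in \citet{evendar}.  The reverse
hypercontractive inequality we use is due to \citet{mossel}.

\subsection{Technical overview}
\label{sec:overview}

\subsubsection{Learnability (Theorem~\ref{thm:main})}

\paragraph{From lists to groups.}
On any sample, some short decision list has small empirical excess risk on all
groups.  That list need not generalize.  An ordinary learner does not help
directly either, because matching the list on average allows it to be much
worse on one group.  We instead boost the learner until it matches the list at
\emph{every} sample point.  The result depends on few examples, and so does its
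worst group.  A union bound over those examples then replaces any union bound
over $\cG$.

\paragraph{From groups to lists.}
A list uses its second hypothesis on $g_2\setminus g_1$, which need not be a
group.  We remove large shattered blocks from the sample until none is left.
Inside a block every subset is a group, so the multi-group learner competes
with all lists.  On the remainder the groups have small VC dimension, so the
groups of the list can be guessed.  The combined description has sublinear
length.

\subsubsection{Optimal rates (Theorems~\ref{thm:multi} and~\ref{thm:reg})}

\paragraph{Levels and prices.}
Fix $h_0\in\cH$ and cover the inputs greedily by sets $\{h\ne h_0\}$.  On the
inputs first covered after about $K$ steps, the groups have VC dimension at
most $K\dD$, and every hypothesis departs from $h_0$ with probability $O(1/K)$.
We must go up to $K\approx1/\eps$, so ordinary aggregation would cost
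$\dD/\eps^3$ samples.  We therefore charge a price $\lambda\approx K\eps$ for
each departure from $h_0$.  A comparator pays only $O(\eps)$ in total.  The
price paid by the learner cancels the variance of its regret, which leaves an
error of about $K\dD/(\lambda n)=\dD/(\eps n)$ on every level.

\paragraph{Learning the levels.}
With infinitely many labels, the sets $\{h\ne h_0\}$ can have infinite VC
dimension even when $\cH$ is learnable, so a greedy cover of a sample says
little about new inputs.  We assign a level to $x$ by inserting $x$ into
several samples and recording how early it is covered.  The resulting levels
are no longer unions of few sets.  Reverse hypercontractivity shows that a
fresh sample from a level still has a small fractional cover, which is enough
to bound the VC dimension of the groups on it.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Predictors and risks.}
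The classes $\cG$ and $\cH$ are nonempty, and $h_0\in\cH$ is fixed.  To avoid
questions of measurability, all distributions have countable support.  No bound
depends on the support, and the proofs apply to general distributions whenever
the maps they construct are measurable.  Examples $z=(x,y)$ are drawn from
$\cD$, whose marginal on $\cX$ is $\mu$.  A predictor $Q$ assigns a
distribution $Q_x$ on $\cA$ to each $x$.  We write
\[
  \ell(Q,z)=\E_{a\sim Q_x}\ell(a,y),\qquad
  L(Q;g)=\E[\one\{X\in g\}\,\ell(Q,Z)],\qquad L(Q)=L(Q;\cX).
\]
The \emph{traces} of $\cG$ on a set $S$ are the sets $g\cap S$.  By the
Sauer--Shelah lemma, there are at most $(|S|+1)^d$ of them if $\cG$ has VC
dimension at most $d$ on $S$.  The letters $C$ and $c$ denote positive absolute
constants that may vary.

\begin{definition}[Learnability]
\label{def:learnable}
Sample complexities are positive integers or $\infty$.  The pair $(\cG,\cH)$ is
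\emph{multi-group learnable} if $\nmg(\eps,\delta)<\infty$ for all
$\eps,\delta\in(0,1)$.  We let $m_k(\eps)$ be the least sample size with which
some learner achieves $\E L(Q)\le\inf_\pi L(\pi)+\eps$ for all $\cD$, where
$\pi$ ranges over decision lists of length $k$.  The class $\cH$ is
\emph{learnable on one group at a time} if, for each $\eps>0$, there are an
integer $m$ and learners $A_g$, $g\in\cG$, that use $m$ samples and achieve
$\E L(Q)\le\inf_{h\in\cH}L(h)+\eps$ whenever $\mu(g)=1$.
\end{definition}

Since $L$ is linear and $\Err$ is convex, a learner with a guarantee in
expectation can be made deterministic by mixing its outputs over its internal
coins.  Multi-group learnability is unchanged if one asks for conditional
excess risk $\eps$ on all groups of probability at least $\gamma$, for all
$\eps$ and $\gamma$.  That guarantee follows from $\Err\le\gamma\eps$ and
implies $\Err\le\max\{\gamma,\eps\}$.

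\begin{definition}[Separating loss]
\label{def:separating}
A loss is \emph{separating} if for every $\gamma>0$ there is $\eta>0$ such
that, whenever $\rho(a,a')\ge\gamma$, some distribution $P$ on $\cY$ satisfies
\[
  \E_P\min\{\ell(a,Y),\ell(a',Y)\}\le\inf_{b\in\cA}\E_P\,\ell(b,Y)-\eta .
\]
\end{definition}

For a power $p\ge1$ of a metric on $\cA=\cY$, take $P$ uniform on $\{a,a'\}$.
For the Brier score $\frac12\|a-e_y\|_2^2$, the choice $P=(a+a')/2$ gives a gap
of at least $\|a-a'\|_2^2/8$.  If $\ell$ is itself a metric, then $\rho=\ell$.

\paragraph{Dimensions and compression.}
A finite set $S$ is \emph{Natarajan-shattered} if there are two distinct labels
at each point such that every choice between them is realized by a hypothesis.
It is \emph{DS-shattered} if the hypotheses realize a finite nonempty set $B$
of labelings of $S$ such that, for each $b\in B$ and $x\in S$, some $b'\in B$
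differs from $b$ exactly at $x$.  It is \emph{$\gamma$-fat-shattered} if there
are reals $r_x$ such that, for each $T\subseteq S$, some hypothesis is at least
$r_x+\gamma$ on $T$ and at most $r_x$ on $S\setminus T$.  Each dimension is the
supremum of the sizes of the sets so shattered.  In particular, $\dN\le\dDS$.

\begin{theorem}[Multiclass compression]
\label{thm:compress}
Let a class have DS dimension at most $\dDS$ and Natarajan dimension at most
$\dN$, both at least $1$, and let $n\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{\citep{pabbaraju}.}  There is a map from sequences of examples to
  classifiers such that every realizable sample of size at most $n$ is labeled
  correctly by the image of some sequence of at most $C\dDS\log(2n)$ of its
  examples.
\item \emph{\citep{brukhim}.}  Given a \emph{menu} $\cM$ that assigns at most
  $p$ labels to each input, the same holds with length $C\dN\log(2p)\log(2n)$
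  for realizable samples whose examples all satisfy $y\in\cM(x)$.
\end{enumerate}
\end{theorem}

\section{Learnability for every loss}
\label{sec:general}

This section proves Theorem~\ref{thm:main}.  Both reductions turn a guarantee
on average into a guarantee at every sample point.  Let $A$ be a deterministic
learner that uses $m$ examples.  For a sequence $I$ of $mR$ positions in a
sample, let $A[I]$ be the uniform mixture of the outputs of $A$ on the $R$
consecutive parts of $I$.

\begin{lemma}[Pointwise compression]
\label{lem:pointwise}
Let $z_1,\dots,z_n$ be examples and $t_1,\dots,t_n$ real targets.  Suppose that
for every distribution $w$ on $[n]$, some $T\in[n]^m$ satisfies
$\sum_iw_i(\ell(A[T],z_i)-t_i)\le\alpha$.  If $R\ge\log(2n)/\alpha^2$, then
some $I\in[n]^{mR}$ satisfies $\ell(A[I],z_i)\le t_i+2\alpha$ for all $i$.
\end{lemma}

\begin{proof}
By the minimax theorem for finite games, some distribution over $T$ has
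$\E\,\ell(A[T],z_i)\le t_i+\alpha$ for all $i$.  Let $I$ consist of $R$
independent draws from it.  By Hoeffding's inequality, the conclusion fails
with probability at most $ne^{-2R\alpha^2}<1$.
\end{proof}

\subsection{From lists to groups}

\begin{algorithm}[t]
\caption{Multi-group learning from a learner for decision lists}
\label{alg:lists}
\begin{algorithmic}[1]
\Require examples $z_1,\dots,z_n$; tolerance $\alpha$; learner $A$ with
  expected excess risk $\alpha$ against lists of length $\lceil1/\alpha\rceil$
\State let $\pi$ be the empty list
\While{some $(g,h)$ has
  $\frac1n\sum_{i:\,x_i\in g}(\ell(\pi,z_i)-\ell(h,z_i))>\alpha$}
  \State prepend $(g,h)$ to $\pi$
\EndWhile
\State find $I$ with $\ell(A[I],z_i)\le\ell(\pi,z_i)+2\alpha$ for all $i$
  \Comment{Lemma~\ref{lem:pointwise}}
\State \Return $A[I]$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:to-groups}
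For every loss,
$\nmg(\eps,\delta)\le\wtO(m_{\lceil6/\eps\rceil}(\eps/6)/\eps^4)$.
\end{proposition}

\begin{proof}
Run Algorithm~\ref{alg:lists} with $\alpha=\eps/6$, and let
$k=\lceil1/\alpha\rceil$ and $m=m_k(\alpha)$.  Each pass through the loop
lowers the empirical risk of $\pi$ by more than $\alpha$, so $\pi$ has length
at most $k$.  Appending pairs to reach length $k$ increases none of its losses.
The guarantee of $A$, applied to distributions on the sample, therefore gives
the hypothesis of Lemma~\ref{lem:pointwise} with $t_i=\ell(\pi,z_i)$.  So $I$
exists and has length $s=m\lceil\log(2n)/\alpha^2\rceil$.  By the stopping
rule,
\begin{equation}
  \label{eq:empirical}
  \frac1n\sum_{i:\,x_i\in g}\bigl(\ell(A[I],z_i)-\ell(h,z_i)\bigr)\le3\alpha
  \qquad\text{for all }g\in\cG,\ h\in\cH .
\end{equation}

For each fixed $I\in[n]^s$, choose a pair $(g_I,h_I)$ that attains
$\Err(A[I])$ up to $\alpha$, as a function of $\cD$ and the examples indexed by
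$I$.  Given these examples, the variables
$\one\{x_i\in g_I\}(\ell(A[I],z_i)-\ell(h_I,z_i))$ for $i\notin I$ are
independent, lie in $[-1,1]$, and have a common mean of at least
$\Err(A[I])-\alpha$.  Apply Hoeffding's inequality and a union bound over the
$n^s$ sequences.  With probability at least $1-\delta$, every $I$ that
satisfies~\eqref{eq:empirical} has
\[
  \Err(A[I])\le4\alpha+\frac{2s}n+\sqrt{\frac{2(s\log n+\log(1/\delta))}n}.
\]
This is at most $6\alpha$ for some $n=\wtO(m/\alpha^4)$.
\end{proof}

\subsection{From groups to lists}

\begin{proposition}
\label{prop:to-lists}
For every loss, every $k\ge1$, and every $\eps\in(0,1)$:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $m_k(\eps)\le\wtO\bigl(k\,\nmg(\frac\eps{6k},\frac\eps{6k})/\eps^6\bigr)$.
\item If $\cH$ is learnable on one group at a time and $\dD(\eps/3)<\infty$,
  then $m_k(\eps)<\infty$.
\end{enumerate}
\end{proposition}

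\paragraph{Proof outline.}
Split $N$ inputs, half for training and half for testing, into shattered blocks
of size $M$ and a remainder of VC dimension below $M$.  By
Lemma~\ref{lem:pointwise}, any list is nearly matched on the training half by a
plan that names $s=O(\log N)$ examples for each block, and $k$ traces and $ks$
examples for the remainder.  For $M\approx\sqrt N$ there are $e^{o(N)}$ plans,
so the best plan on the training half does well on the test half.  In part~(b),
predicting with $h_0$ on the blocks is enough.  Appendix~\ref{app:general}
gives the full proof and derives Corollary~\ref{cor:intersect}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~(a) consists of Propositions~\ref{prop:to-groups}
and~\ref{prop:to-lists}(a).  Sufficiency in part~(b) follows from
Propositions~\ref{prop:to-lists}(b) and~\ref{prop:to-groups}.

For necessity, a multi-group learner can serve as $A_g$ for every $g$.  Now fix
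$\gamma$, take $\eta$ from Definition~\ref{def:separating}, and consider a
learner with $n=\nmg(\eta/8,\eta/8)$ samples, so that $\E\,\Err(Q)\le\eta/4$.
Let $\cG$ shatter a finite set $S$ on which $\rho(h,h')\ge\gamma$.  For each
$x\in S$, independently draw a label $y_x$ from the distribution that the
definition provides for $h(x)$ and $h'(x)$.  Let $\cD$ be uniform on the
examples $z_x=(x,y_x)$.  The subset of $S$ on which $h$ has the smaller loss is
a trace of $\cG$, and so is its complement.  Hence
\[
  2\Err(Q)\ge\frac1{|S|}\sum_{x\in S}
  \bigl(\ell(Q,z_x)-\min\{\ell(h,z_x),\ell(h',z_x)\}\bigr).
\]
Each term is at least $-1$.  Given that $x$ is not sampled, $Q$ is independent
of $y_x$, and the term has mean at least $\eta$.  Thus
$\eta/2\ge\eta-2n/|S|$, which gives $\dD(\gamma)\le4n/\eta$.
\end{proof}

\begin{remark}[All lengths are needed]
\label{rem:k}
Let the predictions be the subsets of $\cY=[k+1]$ of size at most $k$, with
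$\ell(a,y)=\one\{y\notin a\}$.  Let $\cH$ consist of the constant singleton
predictions, and let $\cG$ contain all subsets of $\mathbb N$.  Each list of
length $k$ is dominated by one of finitely many constant predictors, so these
lists are learnable.  Lists of length $k+1$ fit every labeling, while any
prediction misses a uniform label with probability at least $1/(k+1)$.  So they
are not learnable.
\end{remark}

\section{Optimal rates for classification and regression}
\label{sec:rates}

This section proves Theorems~\ref{thm:multi} and~\ref{thm:reg}.  Throughout,
$\cA=\cY$ and $\ell=\rho$ is a metric bounded by $1$.  Both upper bounds use
Algorithm~\ref{alg:levels}, with different ways of producing candidates.  We
write $\Lambda=\lceil C_0\log(2n/\delta)\rceil$ for a sufficiently large
absolute constant $C_0$.

\begin{algorithm}[t]
\caption{Multi-group learning with levels and prices}
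\label{alg:levels}
\begin{algorithmic}[1]
\Require sample size $n$; resolution $\theta=2^{-J}$; a routine that produces
  candidates
\State from unlabeled inputs, form levels $\cX_0,\dots,\cX_J,\cX_\infty$ and
  covers $\cG_0,\dots,\cG_J$ for the sets $\{h\ne h_0\}$
  \Comment{Lemma~\ref{lem:levels}}
\State from one fresh sample, form a finite set $\cF_{j,g}$ of deterministic
  predictors for each $j\le J$ and $g\in\cG_j$
\State draw $n$ fresh examples
\For{$j=0,\dots,J$}
  \State on these examples, aggregate the experts $(g\cap\cX_j,f)$,
    $g\in\cG_j$, $f\in\cF_{j,g}$, at price $2^j\theta$, obtaining $Q^j$
    \Comment{Lemma~\ref{lem:price}}
\EndFor
\State \Return the predictor equal to $Q^j$ on $\cX_j$ and to $h_0$ on
  $\cX_\infty$
\end{algorithmic}
\end{algorithm}

\subsection{Learning the levels}

\begin{lemma}[Levels]
\label{lem:levels}
Let $\cS$ be a nonempty family of subsets of $\cX$, on each of which $\cG$ has
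VC dimension at most $d$, where $d\ge1$.  Let $1\le2^J\le n$.  From
$O(n\Lambda)$ unlabeled inputs one can form a partition
$\cX_0,\dots,\cX_J,\cX_\infty$ of $\cX$ and finite sets $\cG_j\subseteq\cG$
such that, with probability at least $1-\delta$, for all $j\le J$:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item every $S\in\cS$ has $\mu(S\cap\cX_j)\le10\cdot2^{-j}$ and
  $\mu(S\cap\cX_\infty)\le10\cdot2^{-J}$;
\item $\log|\cG_j|\le C2^jd\Lambda^2$, and every $g\in\cG$ has some
  $g'\in\cG_j$ with $\mu((g\triangle g')\cap\cX_j)\le C2^jd\Lambda^2/n$.
\end{enumerate}
\end{lemma}

\paragraph{Proof outline.}
Let $q_j(x)$ be the probability that $x$, once added to a random sample, is
covered within $2^j$ greedy steps.  The levels are defined by thresholding
estimates of the $q_j$.  Part~(a) follows from exchangeability.  For part~(b),
take a fresh sample, resample most of its points, and cover the result
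greedily.  This random cover contains each original point of level $j$ with
probability $\Omega(1/\Lambda)$, but it never contains more than $2^jd$ points
of a shattered set.  The full proof is in Appendix~\ref{app:levels}.

\subsection{Aggregating at a price}

In the next bound, the term proportional to $\lambda$ involves only the
comparator's distance from $h_0$.  The usual sleeping-experts bound would have
the probability of the whole group in its place.

\begin{lemma}[Priced sleeping experts]
\label{lem:price}
Fix $\lambda\in(0,1]$ and $N$ experts $(g,f)$, with $g\subseteq\cX$ and
$f:\cX\to\cA$.  From $n$ examples one can form $Q$ such that, with probability
at least $1-\delta$, every expert satisfies
\[
  L(Q;g)-L(f;g)\le2\lambda\,\E\bigl[\one\{X\in g\}\rho(f(X),h_0(X))\bigr]
  +\frac{8\log(N^2/\delta)}{\lambda n}.
\]
\end{lemma}

\begin{proof}
Let $\ell^\lambda(a,z)=\rho(a,y)+\lambda\rho(a,h_0(x))$ and $\eta=\lambda/8$.
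Every expert starts with weight $1$.  At $x$, the predictor $Q_t$ follows an
expert with $x\in g$, drawn in proportion to the current weights, or follows
$h_0$ if there is none.  After example $Z_t$, multiply the weight of $(g,f)$ by
$1+\eta r_t$, where
\[
  r_t=\one\{X_t\in g\}\bigl(\ell^\lambda(Q_t,Z_t)-\ell^\lambda(f,Z_t)\bigr)
  \in[-2,2].
\]
Output $Q=\frac1n\sum_tQ_t$.  The update keeps the weights positive and
preserves their sum, so $\prod_t(1+\eta r_t)\le N$ for each expert.

Fix an expert, and let $\E_t$ denote expectation given the first $t-1$
examples.  Since $1/(1+v)\le1-v+2v^2$ for $v\ge-1/2$, the partial products of
$\exp(\eta\E_tr_t-2\eta^2\E_tr_t^2)/(1+\eta r_t)$ form a nonnegative
supermartingale.  By Markov's inequality, with probability at least
$1-\delta/N$,
\[
  \sum_t\bigl(\E_tr_t-2\eta\E_tr_t^2\bigr)\le\log(N^2/\delta)/\eta .
\]
Let $u_t$ and $v$ be the conditional means of
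$\one\{X_t\in g\}\rho(a,h_0(X_t))$ when $a$ is the prediction of $Q_t$ and of
$f$, respectively.  The triangle inequality gives
$\E_tr_t^2\le2\E_t|r_t|\le4(u_t+v)$.  Therefore
\[
  \E_tr_t-2\eta\E_tr_t^2
  \ge L(Q_t;g)-L(f;g)+\lambda(u_t-v)-\lambda(u_t+v).
\]
The terms in $u_t$ cancel.  Average over $t$ and take a union bound over the
experts.
\end{proof}

\begin{proposition}[Guarantee for Algorithm~\ref{alg:levels}]
\label{prop:levels}
Suppose that $\cG$ has VC dimension at most $d$ on each set $\{h\ne h_0\}$,
where $d\ge1$, that $\log|\cF_{j,g}|\le\kappa$, and that
$n\ge(d\Lambda^2+\kappa)/\theta^2$.  Condition on the first two steps.  Suppose
that the conclusions of Lemma~\ref{lem:levels} hold and that, for some $b\ge1$,
each $\cF_{j,g}$ contains an $f$ with
\begin{equation}
  \label{eq:candidate}
  \begin{gathered}
  L(f;g\cap\cX_j)\le\inf_{h\in\cH}L(h;g\cap\cX_j)+b\theta,\\
  \E\bigl[\one\{X\in g\cap\cX_j\}\rho(f(X),h_0(X))\bigr]\le b2^{-j}.
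  \end{gathered}
\end{equation}
Then, with probability at least $1-\delta$, the output has
$\Err(Q)\le Cb(J+1)\theta$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:price} on each level, with failure probability
$\delta/(J+1)$.  For $g\in\cG_j$ and $h\in\cH$, it combines
with~\eqref{eq:candidate} to give
\[
  L(Q;g\cap\cX_j)-L(h;g\cap\cX_j)
  \le b\theta+2\cdot2^j\theta\cdot b2^{-j}
  +\frac{C(2^jd\Lambda^2+\kappa)}{2^j\theta n}\le Cb\theta .
\]
By Lemma~\ref{lem:levels}(b), this extends to all $g\in\cG$ at an extra cost of
$C2^jd\Lambda^2/n\le C\theta$.  On $\cX_\infty$, the excess loss of $h_0$ over
$h$ on any group is at most $\mu(\{h\ne h_0\}\cap\cX_\infty)\le10\theta$.  Sum
over the levels.
\end{proof}

\subsection{Candidates for classification and regression}

The top level has up to $\exp(\wtO(\dD/\eps))$ groups in its cover, and each
needs a good candidate.  An agnostic learner pays $t/\eps^2$ samples for
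failure probability $e^{-t}$, which would again lead to $\dD/\eps^3$.  A set of
candidates can be produced at a cost of only $t/\eps$.

\begin{lemma}[Candidates]
\label{lem:candidates}
For the zero-one loss and $g\in\cG$, one can form, from $3n$ draws from any
distribution $P$, a set $\cF$ of classifiers with
$\log|\cF|\le C\dN\log^3(2n)$ and the following property.  For each fixed
$h\in\cH$ and $t\ge1$, with probability at least $1-3e^{-t}$, some $f\in\cF$
has
\[
  P\{X\in g,\ h(X)=Y\ne f(X)\}\le C\,\frac{\dDS\log^3(2n)+t}{n}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:upper}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:multi}]
Let $d=\dD+1$, let $\theta=2^{-J}$ be the largest power of two below
$c\eps/\log(2/\eps)$, and let $n$ be the least integer with
\[
  n\ge C\Lambda^3\Bigl(\frac{d+\dN}{\theta^2}+\frac{\dDS}\theta\Bigr).
\]
Let $P$ be obtained from $\cD$ by replacing $Y$ with $h_0(X)$ with probability
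$1/2$.  Run Algorithm~\ref{alg:levels}, forming $\cF_{j,g}$ by
Lemma~\ref{lem:candidates} from draws from $P$.

Condition on the first step and on the conclusions of Lemma~\ref{lem:levels}.
For each $j$ and $g\in\cG_j$, fix $h\in\cH$ that minimizes $L(h;g\cap\cX_j)$ up
to $\theta$.  Take $t=\log(3\sum_j|\cG_j|/\delta)\le Cd\Lambda^2/\theta$.  With
probability at least $1-\delta$, every $\cF_{j,g}$ contains an $f$ for which
the probability in Lemma~\ref{lem:candidates} is at most $\theta$.  By the
definition of $P$,
\[
  \cD\{X\in g,\ h(X)=Y\ne f(X)\}\le2\theta,\qquad
  \mu\bigl(g\cap\{h=h_0\ne f\}\bigr)\le2\theta .
\]
The first inequality gives the first line of~\eqref{eq:candidate} with $b=12$.
The second, together with Lemma~\ref{lem:levels}(a) and $\theta\le2^{-j}$,
gives the second line.  By Proposition~\ref{prop:levels},
$\Err(Q)\le C(J+1)\theta\le\eps$ with probability at least $1-3\delta$, if $c$
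is small enough.  The algorithm uses $O(n\Lambda)$ samples.  Finally, replace
$\delta$ by $\delta/3$.
\end{proof}

\paragraph{Proof outline for regression.}
The absolute loss splits exactly over dyadic bands of the displacement from
$h_0$.  In the band of width $\gamma$, a hypothesis differs from the default
only where $|h-h_0|\ge\gamma$, and accuracy about $\eps/\gamma$ is enough.  We
run Algorithm~\ref{alg:levels} in each band, with ERM as the candidate routine.
On level $j$ the relevant variance is $O(2^{-j})$, which pays for the union
bound over $\cG_j$.  The full proof is in Appendix~\ref{app:upper}.

\subsection{Lower bounds}

On a set shattered by $\cG$, a multi-group learner competes with every way of
splicing two hypotheses.  If the hypotheses are $\gamma$ apart there, Assouad's
method gives the bound $\gamma^2\dD(\gamma)/\eps^2$.  The remaining terms are
lower bounds for a single group.  Appendix~\ref{app:lower} proves all of them
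for randomized predictors.

\section{Discussion}
\label{sec:discussion}

Multi-group learnability reduces, for every bounded loss, to ordinary
learnability of decision lists.  For separating losses, the hypotheses need to
be simple only inside groups, and the groups need to be simple only where
hypotheses disagree.  For the zero-one and absolute losses, these two local
measures also determine the sample complexity up to logarithmic factors.

Some questions are left open.  The powers of $1/\eps$ in
Theorem~\ref{thm:main}(a) are unlikely to be optimal, and we do not know the
sharp rate of every pair of classes under the squared loss.  Our bounds in
Section~\ref{sec:rates} multiply the dimensions by powers of $\log(1/\delta)$,
and an additive dependence may be possible.  Finally, it would be valuable to
attain these rates with deterministic predictors and polynomially many calls to
a natural oracle, as \citet{okoroafor} does for binary VC classes.

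\paragraph{AI disclosure.}
This paper, including its proofs, was produced by an AI system.

\appendix

\section{Proofs for Section~\ref{sec:general}}
\label{app:general}

\begin{proof}[Proof of Proposition~\ref{prop:to-lists}]
Let $\alpha=\eps/3$.  In case~(a), let
$m=\nmg(\frac\alpha{2k},\frac\alpha{2k})$.  There is a deterministic learner
$A$ with $m$ samples and $\E\,\Err\le\alpha/k$, and we set $A_g=A$ for all $g$.
In case~(b), take $m$ and deterministic learners $A_g$ from
Definition~\ref{def:learnable} with accuracy $\alpha$.  In both cases, $A_g$
has expected excess risk at most $\alpha$ against $\cH$ whenever $\mu(g)=1$.
Let $N$ be even, let $s=m\lceil\log(2N)/\alpha^2\rceil$, assume $N\ge ks$, and
let $M=\lceil\sqrt{sN/k}\rceil$.

\emph{Plans.}  Consider a sequence of $N$ examples.  By a fixed rule that looks
only at the inputs, repeatedly remove a \emph{block} of $M$ positions whose
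inputs are distinct and shattered by $\cG$.  When this is no longer possible,
$\cG$ has at most $(N+1)^M$ traces on the \emph{remainder}.  Fix one
representative group for each trace.

A \emph{pointer} is either empty or a sequence of $s$ positions.  Any learner
applied to the empty pointer is understood to return $h_0$.  A \emph{plan}
consists of a pointer $I_B$ for each block $B$ and of $k$ pairs $(g_j,I_j)$,
each made of a representative and a pointer.  On block $B$, the plan predicts
with $A[I_B]$ in case~(a) and with $h_0$ in case~(b).  On the remainder, it
predicts with $A_{g_j}[I_j]$ for the first $j$ with $x\in g_j$, and with $h_0$
if there is none.  The number $\cN$ of plans satisfies
\[
  \log\cN\le(sN/M+kM+ks)\log(N+1)\le C\sqrt{ksN}\log N .
\]

\emph{The learner.}  Draw $N-1$ examples, and call the first $N/2$ the training
examples.  Given a query $x$, add it to the sample and permute the $N$ entries
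uniformly at random.  Call a plan \emph{admissible} if its pointers use only
training positions.  Choose an admissible plan of least training loss, and use
its prediction at $x$.

\emph{A good plan exists.}  Fix a list $\pi=((g_j,h_j))_{j\le k}$.  On the
remainder, replace each $g_j$ by its representative, which changes no loss
there.  Apply Lemma~\ref{lem:pointwise} to the learner of this representative
and the training examples of the remainder that lie in it, with targets
$\ell(h_j,z_i)$.  Use the empty pointer if there are no such examples.  At
every training position of the remainder, the resulting plan has loss at most
$\ell(\pi,z_i)+2\alpha$.  This includes the positions in no $g_j$, where $\pi$
has loss $1$.

In case~(a), fix a block and a distribution $w$ on its training positions.  The
part of the block on which $\pi$ uses its $j$-th pair is a trace of $\cG$,
because the block is shattered.  Some sequence $T$ of $m$ training positions of
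the block has $\Err(A[T])\le\alpha/k$ under $w$.  Summing over the $k$ parts,
and using again that $\pi$ has loss $1$ elsewhere, gives
$\sum_iw_i(\ell(A[T],z_i)-\ell(\pi,z_i))\le\alpha$.  By
Lemma~\ref{lem:pointwise}, some pointer has loss at most
$\ell(\pi,z_i)+2\alpha$ at every training position of the block.

In case~(b), every subset of a block is shattered.  Hence all but at most
$k\dD(\alpha)$ of its positions satisfy $\rho(h_j(x),h_0(x))<\alpha$ for all
$j$.  At these positions $h_0$ has loss at most $\ell(\pi,z_i)+\alpha$.

So some admissible plan has average training loss at most that of $\pi$ plus
$2\alpha+\xi$, where $\xi=0$ in case~(a) and $\xi=2k\dD(\alpha)/M$ in case~(b).

\emph{From training to test.}  Let the query be the input of a fresh example,
and condition on the permuted sequence of all $N$ labeled examples.  This fixes
the losses of all $\cN$ plans, admissible or not.  The training positions are a
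uniformly random half, and the query is uniform in the other half.  The chosen
plan does not depend on which of the test positions is the query.  By
Hoeffding's inequality for sampling without replacement, the expected maximum
over plans of average test loss minus average training loss is at most
$C\sqrt{\log(2\cN)/N}$.  The average training loss of $\pi$ has expectation
$L(\pi)$, so
\[
  \E L(Q)\le L(\pi)+2\alpha+\xi+C(ks/N)^{1/4}\sqrt{\log N}.
\]
In case~(a), the last term is at most $\alpha$ for some $N=\wtO(km/\alpha^6)$.
In case~(b), the last two terms tend to $0$ as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:intersect}]
Repeat the proof of case~(a) for lists over $(\cG^{(r)},\cH)$, still forming
the blocks with $\cG$.  The argument on blocks is unchanged.  On the remainder,
$\cG^{(r)}$ has at most $(2(N+1)^M)^r$ traces.  Each of its members lies inside
a group of $\cG$, so $A$ still has expected excess risk at most $\alpha$ on it.
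Thus $\log\cN=o(N)$, and lists of every length over $(\cG^{(r)},\cH)$ are
learnable.  Now apply Proposition~\ref{prop:to-groups}.
\end{proof}

\section{Proof of Lemma~\ref{lem:levels}}
\label{app:levels}

The following is a special case of the reverse hypercontractive inequality of
\citet{mossel}.  We include a short proof.

\begin{lemma}
\label{lem:rh}
Let $\Lambda\ge2$ and $\tau=1/(4\Lambda)$.  For a bounded function
$\varphi\ge0$ on a product of finitely many probability spaces, let
$T\varphi(u)$ be the mean of $\varphi$ when each coordinate of $u$ is
independently kept with probability $\tau$ and resampled otherwise.  Then
$\E(T\varphi)^{-\Lambda}\le(\E\sqrt\varphi)^{-2\Lambda}$.
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $\varphi$ is bounded away from $0$.
We first check that, for $v\ge0$,
\[
  (1+\tau(v-1))^{-\Lambda}\le1-\Lambda\tau(v-1)+\Lambda(\sqrt v-1)^2 .
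\]
For $v\ge4$, the left side is at most $1$ and $(\sqrt v-1)^2\ge(v-1)/3$.  For
$v\le4$, the Taylor remainder at $v=1$ is at most
$\frac12\Lambda(\Lambda+1)\tau^2(1-\tau)^{-\Lambda-2}(v-1)^2$.  This is small
enough, since $(\Lambda+1)\tau^2\le3/64$, $(1-\tau)^{-\Lambda-2}\le2$, and
$(v-1)^2\le9(\sqrt v-1)^2$.

With one coordinate, normalize $\E\varphi=1$.  Taking expectations gives
$\E(T\varphi)^{-\Lambda}\le1+2\Lambda(1-\E\sqrt\varphi)
\le(\E\sqrt\varphi)^{-2\Lambda}$.  In the notation
$\|\varphi\|_p=(\E\varphi^p)^{1/p}$, this says
$\|T\varphi\|_{-\Lambda}\ge\|\varphi\|_{1/2}$.  In general, write $T=T_1T'$,
where $T_1$ acts on the first coordinate.  With norms taken in that coordinate
only,
\[
  \|T_1T'\varphi\|_{-\Lambda}\ge\|T'\varphi\|_{1/2}\ge T'\|\varphi\|_{1/2},
\]
because $\|\cdot\|_{1/2}$ is concave on nonnegative functions.  Take
$\|\cdot\|_{-\Lambda}$ in the other coordinates and use induction.
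\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
\emph{Greedy covers.}  Given a multiset $u$ of $n$ inputs, repeatedly pick a
member of $\cS$ that covers the most uncovered points, breaking ties by a fixed
well-ordering.  Let $C_K(u)$ be the union of the first $K$ sets picked.  If
some $S\in\cS$ has $r$ points of $u$ outside $C_K(u)$, then each of the $K$
steps covered at least $r$ new points, so $r\le n/K$.  Let
\[
  q_j(x)=\Pr_{U\sim\mu^{n-1}}\{x\in C_{2^j}(U+x)\},
\]
where $U+x$ is $U$ with $x$ added.  By exchangeability,
\begin{equation}
  \label{eq:greedy}
  \E\bigl[\one\{X\in S\}(1-q_j(X))\bigr]\le2^{-j}\qquad\text{for all }S\in\cS .
\end{equation}

\emph{The levels.}  Draw $8\Lambda$ independent copies of $U$.  Let $W_j$ be
the set of $x$ such that $x\in C_{2^j}(U+x)$ for at least half of them.  These
sets increase with $j$.  Put $\cX_0=W_0$, $\cX_j=W_j\setminus W_{j-1}$, and
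$\cX_\infty=\cX\setminus W_J$.

Call $x$ \emph{bad} if, for some $j\le J$, either $x\in W_j$ and $q_j(x)<1/4$,
or $x\notin W_j$ and $q_j(x)\ge3/4$.  By Hoeffding's inequality, each $x$ is
bad with probability at most $(J+1)e^{-\Lambda}$.  By Markov's inequality, the
bad inputs have total mass at most $e^{-\Lambda/2}\le2^{-J}$, except with
probability $(J+1)e^{-\Lambda/2}$.  Fix levels for which this holds.
By~\eqref{eq:greedy}, $\mu(S\cap\{q_j<3/4\})\le4\cdot2^{-j}$.  Hence
$\mu(S\setminus W_j)\le5\cdot2^{-j}$ for all $S$ and $j$, which gives~(a).

\emph{Dimension on a fresh sample.}  Fix $j$, let $K=2^j$, and draw
$V\sim\mu^n$.  Obtain $V^\circ$ from $V$ by keeping each coordinate with
probability $\tau=1/(4\Lambda)$ and resampling it otherwise.  Condition on
$V_i=x$, where $q_j(x)\ge1/4$, and let $\varphi(u)=\one\{x\in C_K(u+x)\}$.
Then $\E\sqrt\varphi\ge1/4$.  By Lemma~\ref{lem:rh} and Markov's inequality,
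$T\varphi(V_{-i})\ge1/(16e)$ except with probability $e^{-\Lambda}$.  On that
event, by considering the case in which coordinate $i$ is kept,
\[
  \Pr\{V_i\in C_K(V^\circ)\mid V\}\ge\tau\,T\varphi(V_{-i})
  \ge\frac1{64e\Lambda}.
\]
With probability at least $1-2ne^{-\Lambda/2}$, no $V_i$ is bad and this bound
holds for every $V_i\in\cX_j$.  Suppose so, and let $B\subseteq V\cap\cX_j$ be
shattered by $\cG$.  Every member of $\cS$ contains at most $d$ points of $B$,
so $|B\cap C_K(V^\circ)|\le Kd$.  Taking the expectation over $V^\circ$ gives
$|B|\le D:=64eKd\Lambda$.

\emph{The covers.}  Let $\cG_j$ contain one group for each trace on
$V\cap\cX_j$.  On the event above, $|\cG_j|\le(n+1)^D$.  Let $V'$ be an
independent copy of $V$.  Except with probability $4ne^{-\Lambda/2}$, there are
at most $(n+1)^{2D}$ traces on $(V\cup V')\cap\cX_j$.  Let $\beta\ge8/n$, and
suppose that two groups agree on $V\cap\cX_j$ but differ on a subset of $\cX_j$
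of mass above $\beta$.  With conditional probability at least $1/2$, that
subset contains at least $\beta n/2$ points of $V'$.  Swapping each $V_i$ with
$V'_i$ at random and taking a union bound over pairs of traces, we find that
two such groups exist with probability at most
\[
  2\bigl(4ne^{-\Lambda/2}+(n+1)^{4D}2^{-\beta n/2}\bigr).
\]
For $\beta=CKd\Lambda^2/n$ this is at most $10ne^{-\Lambda/2}$, which
gives~(b) for this $j$.  Since $J+1\le2n$, all the failure probabilities sum to
at most $\delta$ when $C_0$ is large.
\end{proof}

\section{Proofs of the upper bounds in Section~\ref{sec:rates}}
\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:candidates}]
We apply Theorem~\ref{thm:compress} to $\cH$ restricted to $g$, and extend all
classifiers by $h_0$ outside $g$.  Let $E=\{(x,y):x\in g,\ h(x)=y\}$.  Each of
the three stages uses $n$ fresh draws.

\emph{A large candidate set.}  Let $s\le C\dDS\log(2n)$ be the length in
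Theorem~\ref{thm:compress}(a).  Let $\cF_1$ consist of the classifiers
reconstructed from sequences of at most $s$ sample points in $g$, so that
$|\cF_1|\le(n+1)^s$.  The sample points in $E$ are realizable, so some
$f_1\in\cF_1$ labels them all correctly.  Fix a sequence of positions, and
suppose that its classifier errs on a subset of $E$ of mass above $\beta$.  The
other sample points all avoid this subset with probability at most
$e^{-\beta(n-s)}$.  By a union bound, with probability at least $1-e^{-t}$,
\[
  P\bigl(E\cap\{f_1(X)\ne Y\}\bigr)\le4(s\log(n+1)+t)/n .
\]
(If $s>n/2$, the right side exceeds $1$.)

\emph{A menu.}  Give each member of $\cF_1$ weight $1$.  On round $i\le n$, let
$\cM_i(x)$ contain the labels that are predicted at $x$ by at least a $1/n$
fraction of the total weight.  If $Y_i\notin\cM_i(X_i)$, double the weight of
every $f$ with $f(X_i)=Y_i$.  Each round multiplies the total weight by at most
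$1+1/n$.  So the number $\nu$ of doublings of $f_1$ is at most
$\log_2(e|\cF_1|)$.

Let $p_i=P\{f_1(X)=Y\notin\cM_i(X)\}$, the conditional probability that round
$i$ doubles $f_1$.  A Bernoulli variable $\xi$ with mean $p$ has
$\E e^{-\xi}\le e^{-p/2}$, so $\E\exp(\frac12\sum_ip_i-\nu)\le1$.  Hence
$\sum_ip_i\le2(\nu+t)$ with probability at least $1-e^{-t}$.  The menu
$\cM=\bigcup_i\cM_i$ has size at most $n^2$, and on this event
\[
  P\{f_1(X)=Y\notin\cM(X)\}\le\min_ip_i\le2(\log_2(e|\cF_1|)+t)/n .
\]

\emph{A small candidate set.}  Repeat the first stage with
Theorem~\ref{thm:compress}(b), the menu $\cM$, and the set
$E\cap\{y\in\cM(x)\}$.  The length is now $s'\le C\dN\log^2(2n)$.  This gives a
set $\cF$ of size at most $(n+1)^{s'}$.  With probability at least $1-e^{-t}$,
it contains an $f$ with
\[
  P\bigl(E\cap\{Y\in\cM(X),\ f(X)\ne Y\}\bigr)\le4(s'\log(n+1)+t)/n .
\]
The three displayed events cover $E\cap\{f(X)\ne Y\}$, and $\dN\le\dDS$.  The
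construction of $\cF$ does not depend on $h$ or $t$.
\end{proof}

For regression we use two standard facts.  Let
$\mathfrak R_n(\cF)=\E\sup_{f\in\cF}\frac1n\sum_i\sigma_if(Z_i)$ be the
Rademacher average.  First, for functions into $[-1,1]$ with variances at most
$v$, Talagrand's inequality \citep{bousquet} and symmetrization show that, with
probability at least $1-2e^{-t}$, all empirical means are within
\begin{equation}
  \label{eq:talagrand}
  C\bigl(\mathfrak R_n(\cF)+\sqrt{vt/n}+t/n\bigr)
\end{equation}
of their expectations.  Second, a class of functions into $[0,1]$ with
fat-shattering dimension at most $\dF(\cdot)$ has $L_2$ entropy at most
$C\dF(cu)\log(2/u)$ at radius $u$, under every probability measure
\citep{mendelson}.  Dudley's entropy integral, truncated at
$\alpha\in(0,1)$, then gives
\begin{equation}
  \label{eq:dudley}
  \mathfrak R_n(\{\one_g\,h:h\in\cH\})
  \le4\alpha+C\log^{3/2}(2/\alpha)\sqrt{V(c\alpha)/n}
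  \qquad\text{for all }g\in\cG .
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:reg}]
Write $V_*=V(c\eps/\log^2(2/\eps))$, where $c$ is chosen last.

\emph{Bands.}  Choose an integer $I$ with $\eps/8<2^{-I}\le\eps/4$.  For
$v\in[-1,1]$, let $\chi(v)$ be $v$ clipped to $[-2^{-I},2^{-I}]$.  For
$\gamma\in\{2^{-I},\dots,1/2\}$ and $\sigma\in\{-1,1\}$, let
$\psi_{\gamma,\sigma}(v)$ be $\sigma v/\gamma-1$ clipped to $[0,1]$.  Then
$v=\chi(v)+\sum_{\gamma,\sigma}\sigma\gamma\psi_{\gamma,\sigma}(v)$.  Every
summand is nondecreasing in $v$, so
\begin{equation}
  \label{eq:bands}
  |v-v'|=|\chi(v)-\chi(v')|
  +\sum_{\gamma,\sigma}\gamma\,
    |\psi_{\gamma,\sigma}(v)-\psi_{\gamma,\sigma}(v')| .
\end{equation}
Each of the $2I$ bands $\psi=\psi_{\gamma,\sigma}$ defines a multi-group
problem with the absolute loss, the groups $\cG$, the hypotheses
$\psi(h-h_0)$, the default hypothesis $0$, and the outcome $\psi(Y-h_0(X))$.
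Given predictions $a_{\gamma,\sigma}$ for the bands, predict
$h_0(x)+\sum\sigma\gamma a_{\gamma,\sigma}$, clipped to $[0,1]$.  By the
triangle inequality, the loss of this prediction is at most
\[
  |\chi(y-h_0(x))|+\sum_{\gamma,\sigma}\gamma\,
  |a_{\gamma,\sigma}-\psi_{\gamma,\sigma}(y-h_0(x))| .
\]
Compare this with~\eqref{eq:bands} for $v=h(x)-h_0(x)$ and $v'=y-h_0(x)$.  We
get $\Err\le2^{-I}+\sum\gamma\,\Err_{\gamma,\sigma}$, where
$\Err_{\gamma,\sigma}$ is the excess risk in the band problem.  It therefore
suffices to achieve $\Err_{\gamma,\sigma}\le\eps/(4I\gamma)$ in each band.

\emph{One band.}  If $\dF(\gamma)=0$, all hypotheses of the band vanish on all
groups, and we predict $0$.  Otherwise $d:=\dD(\gamma)+1\le V_*/\gamma^2$.  A
hypothesis of the band is nonzero only where $|h-h_0|\ge\gamma$, so $\cG$ has
VC dimension at most $d$ there.  Let $\theta=2^{-J}$ be the largest power of
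two below $c_1\eps/(\gamma I^2)$, for a small constant $c_1$.  Take
$n=\wtO(1+V_*/\eps^2)$ large enough that $n\ge d\Lambda^2/\theta^2$ and that
the right side of~\eqref{eq:dudley}, with $\alpha=\gamma\theta$, is at most
$5\gamma\theta$.  Run Algorithm~\ref{alg:levels}.  Let $\cF_{j,g}$ consist of
one hypothesis $f$ of the band that minimizes, up to $\theta$, the empirical
version of $L(\cdot\,;g\cap\cX_j)$ on $n$ examples.

Condition on the first step and on the conclusions of Lemma~\ref{lem:levels}.
Part~(a) of that lemma gives the second line of~\eqref{eq:candidate}.  For the
first line, consider the functions that equal, on $g\cap\cX_j$, the band loss
of $\psi(h-h_0)$ minus the band loss of $0$, and that vanish elsewhere.  They
lie in $[-1,1]$ and have variance at most $10\cdot2^{-j}$.  At each example,
they are $(1/\gamma)$-Lipschitz functions of $\one_g(x)h(x)$.  By contraction,
their Rademacher average is at most $5\theta$.  Take
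$t=\log(2(J+1)|\cG_j|/\delta)\le C2^jd\Lambda^2$.  Then~\eqref{eq:talagrand} is
at most
\[
  C\Bigl(\theta+\sqrt{d\Lambda^2/n}+d\Lambda^2/(\theta n)\Bigr)\le C\theta .
\]
So, with probability at least $1-\delta$, \eqref{eq:candidate} holds for all
$j$ and $g\in\cG_j$ with an absolute constant $b$.  By
Proposition~\ref{prop:levels}, $\Err_{\gamma,\sigma}\le C(J+1)\theta$ with
probability at least $1-3\delta$.  Since $J\le C(I+\log(1/c_1))$, this is at
most $\eps/(4I\gamma)$ when $c_1$ is small.  Replace $\delta$ by $\delta/(6I)$
and take a union bound over the bands.
\end{proof}

\section{Proofs of the lower bounds}
\label{app:lower}

\begin{lemma}[Two labels per point]
\label{lem:assouad}
Let $\ell=\rho$ be a metric, let $x_1,\dots,x_r$ be distinct, let
$\rho(a_i^+,a_i^-)\ge\gamma$ for all $i$, and let $\eps'\le\gamma/64$.  For
$\sigma\in\{+,-\}^r$, let $f_\sigma(x_i)=a_i^{\sigma_i}$.  Suppose that, for
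every distribution with inputs in $\{x_1,\dots,x_r\}$, a learner with $n$
samples achieves $L(Q)\le\min_\sigma L(f_\sigma)+\eps'$ with probability at
least $15/16$.  Then $n\ge c\gamma^2r/\eps'^2$.
\end{lemma}

\begin{proof}
Let $\beta=32\eps'/\gamma\le1/2$, and draw $\sigma$ uniformly.  Let the input
be uniform, and let the label at $x_i$ be $a_i^{\sigma_i}$ with probability
$(1+\beta)/2$ and $a_i^{-\sigma_i}$ otherwise.  By the triangle inequality,
\[
  L(Q)-L(f_\sigma)\ge\frac\beta r\sum_i\E_{a\sim Q_{x_i}}\rho(a,a_i^{\sigma_i}).
\]
Estimate $\sigma_i$ by the label that is closer to $Q_{x_i}$ in expectation.  A
wrong estimate contributes at least $\gamma/2$ to the sum.  On success, at most
$r/16$ estimates are therefore wrong, so the expected number of wrong estimates
is at most $r/8$.  Flipping one sign changes the law of an example by at most
$4\beta^2/r$ in Kullback--Leibler divergence.  By Pinsker's inequality, each
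estimate is wrong with probability at least $\frac12(1-\beta\sqrt{2n/r})$.
Hence $n\ge r/(4\beta^2)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:multi}
and~\ref{thm:reg}]
\emph{The disagreement dimension.}  Let $\cG$ shatter $\{x_1,\dots,x_r\}$, on
which $\rho(h,h')\ge\gamma\ge128\eps$.  Take $a_i^+=h(x_i)$ and
$a_i^-=h'(x_i)$.  Each $f_\sigma$ equals $h$ on one trace and $h'$ on the
complementary trace, so $L(Q)-L(f_\sigma)\le2\Err(Q)$.
Lemma~\ref{lem:assouad} gives $\nmg\ge c\gamma^2\dD(\gamma)/\eps^2$ for both
losses.

\emph{The Natarajan dimension.}  Apply Lemma~\ref{lem:assouad} with
$\gamma=1$ to a Natarajan-shattered subset of a group.

\emph{The DS dimension.}  This is the argument of \citet{daniely}.  The case
$\dDS=1$ is covered by the previous bound.  Let a group contain a DS-shattered
set of size $r\ge2$, with witness $B$, and label it by a uniform member of $B$.
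Give one point mass $1-8\eps$, and spread the mass $8\eps$ evenly over the
others, which we call light.  If $n\le(r-1)/(16\eps)$, each light point is
unsampled with probability at least $1/2$.  Given all the other labels, its
label is uniform on at least two values.  The expected error on the light
points is therefore at least $2\eps$.  A successful learner makes it at most
$\eps+8\eps/16$, a contradiction.

\emph{The fat-shattering dimension.}  We use the counting argument of
\citet{alon}.  Let a group contain a $\gamma$-fat-shattered set of size
$r\ge1$, where $\gamma\ge256\eps$.  Take $2^r$ hypotheses that witness this,
and round their values down to multiples of $\eps$, of which there are
$p\le2/\eps$.  Any two of the rounded functions differ by at least $\gamma/2$
at some point of the set.  A \emph{cube} of a subfamily is a possibly empty
subset of the points, with two values at least $\gamma/2$ apart at each, such
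that every choice of these values occurs in the subfamily.  Let $b=3rp^2$.

We claim that a subfamily of size at least $b^u$ has at least $2^u$ cubes.
This is clear for $u=0$.  For $u\ge1$, form at least $b^u/3$ disjoint pairs of
functions.  At least $b^{u-1}$ of the pairs are separated at the same point $x$
by the same two values.  They give two subfamilies, each constant at $x$, and
each with at least $2^{u-1}$ cubes, none of which involves $x$.  A cube of
either is a cube of their union, and a cube of both yields a further cube by
adding $x$.  This proves the claim.

At most $b^{r'}$ cubes have $r'$ or fewer points, and some cube has one point.
Taking $u=\lfloor r/\log_2b\rfloor$, we find a cube with at least
$r/(2\log_2^2b)$ points.  Each of its labelings $f_\sigma$ is within $\eps$ of
a hypothesis, so $L(Q)-L(f_\sigma)\le\Err(Q)+\eps$ for distributions on these
points.  Lemma~\ref{lem:assouad}, with gap $\gamma/2$ and $\eps'=2\eps$, gives
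$\nmg\ge c\gamma^2r/(\eps^2\log^2(2r/\eps))$.

For each loss, take the largest of the applicable bounds.  For regression, also
take the supremum over $\gamma\ge256\eps$.
\end{proof}

\end{document}
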